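\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\bf THE LAST TWO MOVES OF DIAGONAL PEG SOLITAIRE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 20pt

\centerline{\bf Abstract}
\noindent
We ask how hard it is to tell whether a peg solitaire position can be reduced to one peg in at most $k$ moves, where $k$ is fixed and a move is a chain of jumps by one peg. When jumps along both diagonals are allowed, the problem can be solved in polynomial time for $k=1$ and is NP-complete for every $k\ge2$. In the ordinary and triangular games it can be solved in polynomial time for $k\le2$ and is NP-complete for every $k\ge3$. In all three games, for every $\varepsilon>0$, it is NP-hard to approximate the least number of moves needed by a position with $N$ pegs within a factor $N^{1-\varepsilon}$, even when a solution is supplied. The position is part of the input, and need not arise from a single vacancy start.

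\vskip 20pt
\section*{\normalsize 1. Introduction}

Peg solitaire is played on a set of holes, which we take to be points of $\mathbb{Z}^2$. In a \textbf{jump}, a peg at $p-d$ passes over a peg at $p$, captures it, and lands in an empty hole at $p+d$. We use Beasley's names \cite{Beasley} for three versions of the game. In \textbf{4-move} solitaire, the ordinary game, $d$ is $\pm(1,0)$ or $\pm(0,1)$. In \textbf{6-move} solitaire, the triangular game, it may also be $\pm(1,1)$. In \textbf{8-move} solitaire it may be $\pm(1,-1)$ as well.

A \textbf{move} is a run of consecutive jumps by a single peg, and a \textbf{solution} is a sequence of moves that leaves one peg. For a position $P$ with $N$ pegs, $m_q(P)$ denotes the least number of moves in a solution under $q$-move solitaire ($\infty$ if there is none). The board $Diamond(n)$ consists of the holes with $|x|+|y|<n$.

Bell \cite{Bell} found shortest solutions in 8-move solitaire on five boards. On the largest, $Diamond(5)$, he tried searching backward from a single peg at the center. Listing the positions one move from the end took nearly nine hours, and the list of those two moves from the end was barely begun after a day. This suggests a question which does not seem to have been asked. How many moves from the end can a position be before it becomes hard to recognize?

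The closest results we know are these. Uehara and Iwata \cite{UI} proved that solvability is NP-complete in 4-move solitaire, and Gual\`a, Leucci, Natale and Tauraso \cite{GLNT} did the same for bringing a peg to a given hole. Neither problem limits the number of moves. Short solutions have been found by heuristic search \cite{Bell,BellTri,BK}. In checkers, Fraenkel et al.\ \cite{Fraenkel} showed that winning in one move is a question about Euler trails, and Bosboom et al.\ \cite{Bosboom} showed that it is NP-complete to decide whether two cooperating players can end the game in two moves. We borrow an idea from each of these two papers. Solitaire differs in that any peg may capture any neighbor, and every peg but one must go.

We answer the question for all three games (Theorem 5). The problem first becomes NP-complete at two moves in 8-move solitaire, and at three moves in the other two games. Section 2 gives the algorithms, which work on any board. Section 3 gives the hardness proofs, which also show that the length of the shortest solution is hard to approximate.

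\vskip 20pt
\section*{\normalsize 2. Finishes that are easy to find}

\subsection*{\normalsize 2.1 Categories and trails}

The \textbf{category} of a hole or peg is its pair of coordinates modulo 2. A peg keeps its category as it moves, and captures only pegs of other categories. The \textbf{edge} of a jump is the unordered pair $\{p-d,p+d\}$, and $p$ is its midpoint. The following is the solitaire form of the observation in \cite{Fraenkel}.

\medskip\noindent
{\bf Lemma 1} Let $s$ be an occupied hole, and let $E$ be a nonempty set of edges in permitted directions, whose midpoints are distinct and occupied. There is a move from $s$ to $t$ with edge set $E$ if and only if:
\begin{enumerate}
\item The graph $E$ is connected and contains $s$.
\item Its vertices of odd degree are $s$ and $t$ (there are none if $s=t$).
\item Its vertices other than $s$ are empty holes of the board.
\end{enumerate}

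\noindent{\it Proof:} The first two conditions say that $E$ has an Euler trail from $s$ to $t$. All vertices of this trail are in the category of $s$, so none of them is emptied by a capture during the move. The trail can therefore be played exactly when the third condition holds. \hfill$\Box$

\subsection*{\normalsize 2.2 The last move}

Suppose a peg of category $(0,0)$ is to capture all the others. It must jump pegs of category $(1,0)$ horizontally and pegs of category $(0,1)$ vertically. In 8-move solitaire each peg of category $(1,1)$ offers a choice of two diagonals, so there appear to be exponentially many sets $E$ to try. In fact there is only one.

\medskip\noindent
{\bf Theorem 1} Under 8-move solitaire, suppose a move from a hole $s$ of category $(0,0)$ to a hole $t$ captures all other pegs of $P$. Then $t$ and the edges of the move are determined by $P$ and $s$, as follows.
\begin{enumerate}
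\item An odd-numbered column lies between $s$ and $t$ if and only if it holds an odd number of pegs. The same is true of rows.
\item Let $p=(x,y)$ be a peg with $x,y$ odd, and let $Q=\{(x',y'):x'<x,\ y'<y\}$. Count the pegs below $p$ in its column and to the left of $p$ in its row. Add 1 if $s\in Q$, and add 1 if $t\in Q$. Then $p$ is jumped in direction $\pm(1,1)$ if and only if the total is odd.
\end{enumerate}

\noindent{\it Proof:} The move crosses an odd column or row exactly once for each peg in it. This gives the first part.

An edge of the move with exactly one end in $Q$ has its midpoint at $p$, directly below $p$, or directly to the left of $p$. The edge over a peg directly below $p$ always has exactly one end in $Q$, namely its left end, whose height is even and at most $y$. The same holds for a peg directly to the left of $p$. The edge over $p$ has one end in $Q$ if its direction is $\pm(1,1)$, and none otherwise. Finally, the number of edges with exactly one end in $Q$ is odd precisely when exactly one of $s,t$ lies in $Q$. \hfill$\Box$

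\medskip
We can now test for a one-move finish in polynomial time in any of the three games. We try each peg as $s$, translate it to category $(0,0)$, compute $t$ and $E$, and apply Lemma 1. We can also list these finishes without repetition.

\medskip\noindent
{\bf Corollary 1} Under 8-move solitaire on $Diamond(2r+1)$, $r\ge1$, the positions that finish at the center in at most one move correspond one-to-one to the connected members of an explicit family of
$$(2r^2+2r+1)\,2^{2r(r+1)}\,3^{2r(r-1)}$$
rooted graphs.

\medskip\noindent{\it Proof:} There are $V=2r^2+2r+1$ holes of category $(0,0)$. A member of the family consists of a root $s$ among these holes and a set $E$ of edges between them, with distinct midpoints, satisfying condition 2 of Lemma 1 for $t=(0,0)$. Its position has pegs at $s$ and at the midpoints. Lemma 1 and Theorem 1 give the correspondence.

There are $2r(r-1)$ holes that are the midpoint of two possible edges, and at each we choose one edge or neither. The other $4r^2+4r$ possible edges form a connected graph on all $V$ holes. So, whatever $s$ and the earlier choices are, exactly $2^{4r^2+4r-V+1}$ subsets of them give the required parities. \hfill$\Box$

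\medskip
On $Diamond(5)$, the first level of Bell's backward search is thus obtained by testing $13\cdot2^{12}\cdot3^4=4{,}313{,}088$ graphs on at most 13 vertices for connectedness. No move has to be traced.

\subsection*{\normalsize 2.3 The last two moves in 4- and 6-move solitaire}

{\bf Theorem 2} Under 4- or 6-move solitaire, one can decide in polynomial time whether a position can be solved in at most two moves, with the finishing hole either free or prescribed.

\medskip\noindent{\it Proof:} By Section 2.2 we need only look for moves by two different pegs, from $s_1$ to $t_1$ and then from $s_2$ to $t_2$. There are $O(N^4)$ choices of these holes, and we try each. The second peg captures the first at $t_1$, so their categories differ. Every other peg is captured at its original hole.

In 6-move solitaire the three directions are distinct modulo 2, so the edge over a peg is known once we know which move captures it. Pegs in the category of $s_1$ are captured by the second move, and those in the category of $s_2$ by the first. Each remaining peg $p$ has two candidate edges, $\{p\pm d\}$ and $\{p\pm e\}$, where $d$ and $e$ are the two directions not congruent to $s_1-s_2$. We represent this choice by an unknown modulo 2.

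At every hole, the number of edges must have the same parity as the number of times that hole occurs among $s_1,t_1,s_2,t_2$. This is a system of linear equations modulo 2, and we claim it has at most one solution. If two solutions differ on a nonempty set $F$ of pegs, then every point has an even number of representations $p+w$ with $p\in F$ and $w\in\{\pm d,\pm e\}$. But the sum of the lexicographically largest $p$ and the lexicographically largest $w$ has only one.

Gaussian elimination therefore finds the only possible edges for each move, and we test the two moves in turn by Lemma 1. For 4-move solitaire we also reject diagonal edges. \hfill$\Box$

\vskip 20pt
\section*{\normalsize 3. Finishes that are hard to find}

Until Section 3.4 the board is all of $\mathbb{Z}^2$. Distances are measured in the maximum norm, and two holes are \textbf{neighbors} if they are at distance 1.

\subsection*{\normalsize 3.1 Formulas, wires and quiet windows}

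De Berg and Khosravi \cite{dBK} proved that satisfiability is NP-complete for \emph{planar monotone rectilinear} formulas. In such a formula each clause has at most three literals, which are all positive or all negative. The formula comes with a drawing, without crossings, in which the variables are intervals of the $x$-axis. Each clause is a horizontal bar joined by vertical legs to its variables. Positive clauses lie above the axis and negative clauses below.

Fix such a formula $\varphi$, with at least one clause. Only the order of the coordinates matters, so we may assume the following. Variable $z_i$ has the interval $[X_{i-1},X_i]$, where $0=X_0<\dots<X_g=W$, and its legs end in the interior of this interval. The $X_i$, the abscissas of the legs and the heights of the bars are multiples of 8, of polynomial size. Adding an unused variable if necessary, we take $g$ odd.

Consider a positive clause with its bar at height $h$. We thicken the bar $[\ell_1,\ell_2]\times\{h\}$ to $[\ell_1-2,\ell_2+2]\times[h-2,h+2]$, and replace each leg $x=\ell$ by $[\ell-2,\ell+2]\times[4,h]$. The boundary of the union is the \textbf{outline} of the clause. The segment from $(\ell-2,4)$ to $(\ell+2,4)$ is the \textbf{foot} of the leg. For negative clauses we reflect these definitions in the axis. The outlines are simple closed curves at distance at least 4 from each other.

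A \textbf{wire} is a path or cycle of edges with a peg at each midpoint. Our positions are built mostly from wires, and we must show that a solution cannot use them in unintended ways.

A \textbf{window} is a vertical strip of holes. Given a solution in 8-move solitaire, a window is \textbf{quiet} if no move starts or ends in it. In a quiet window:
\begin{itemize}
\item Every peg is captured at its original hole, and there are no other captures.
\item A jump into a hole is followed at once by a jump out of it in the same move, and every jump out of a hole arises in this way.
\end{itemize}
A peg of a wire is \textbf{regular} if it is captured along its edge of the wire. A \textbf{clean corner} is a vertex where a horizontal and a vertical edge of a wire meet, such that their two pegs are the only pegs within distance 2.

\medskip\noindent
{\bf Lemma 2} Let $p$ and $p'$ be consecutive pegs of a wire, with common vertex $v$, and let all holes within distance 2 of $v$ lie in a quiet window.
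\begin{enumerate}
\item Suppose that $p$ is regular, and that no jump with an end at $v$ captures a peg other than $p$ or $p'$. Then $p'$ is regular, and the two are captured in the same move.
\item If $v$ is a clean corner, then $p$ and $p'$ are regular.
\end{enumerate}

\noindent{\it Proof:} In the first part, the jump over $p$ is paired with another jump of the same move at $v$. This can only be a jump over $p'$.

For the second part, take $v=(0,0)$, $p=(1,0)$ and $p'=(0,1)$. A jump over $p$ that is not horizontal has an end at $(1,-1)$, $(0,-1)$ or $(0,1)$. The only peg neighboring any of these holes is $p$, so there is no jump to pair it with. Hence $p$ is regular, and by symmetry so is $p'$. \hfill$\Box$

\subsection*{\normalsize 3.2 Two moves in 8-move solitaire}

{\bf Theorem 3} Given $\varphi$ and $R\ge3$, one can construct a position $P$, a hole $f$, and a solution of $P$ in 8-move solitaire finishing at $f$, such that:
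\begin{enumerate}
\item If $\varphi$ is satisfiable, $P$ has a solution in two moves finishing at $f$.
\item If $\varphi$ is not satisfiable, $m_8(P)\ge(R-2)/4$.
\end{enumerate}
The construction takes time polynomial in $R$ and the size of $\varphi$. The position has at most $KR$ pegs, where $K$ is polynomial in the size of $\varphi$.

\medskip\noindent{\it Proof:} Write $A$ for category $(0,0)$ and $B$ for category $(0,1)$. The construction rests on the fact that a row of alternate pegs can be captured either by running along it or by zigzagging across it.

{\it The position.} Let $X<X'$ be multiples of 8. The \textbf{lens} on $[X,X']$ consists of two \textbf{rails}. The upper rail has pegs at $(X+1,1)$, at $(X'-1,1)$, and at $(x,2)$ for odd $x$ from $X+3$ to $X'-3$. The lower rail is its image under the reflection $y\mapsto1-y$, which exchanges $A$ and $B$ (Figure~\ref{fig1}). A peg of either category can capture either rail, by visiting columns $X,X+2,\dots,X'$ at the following heights.
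\begin{center}
\begin{tabular}{|c|l|l|}
\hline
Category & Upper rail & Lower rail\\
\hline
$A$ & $0,2,2,\dots,2,0$ & $0,0,-2,0,-2,\dots,-2,0,0$\\
$B$ & $1,1,3,1,3,\dots,3,1,1$ & $1,-1,-1,\dots,-1,1$\\
\hline
\end{tabular}
\end{center}

\begin{figure}[htbp]
\begin{verbatim}
      5   . . . . . . o . . . o . . . . . . . . . . . . . .
      4   . . . . . . . . . . . . . . . . . . . . . . . . .
      3   . . . . . . . o . o . . . . . . . . . o . o . . .
      2   . . . o . o . o * o . o . o . . . . . . . o . . .
      1   + o . . . . . . . . . . . . . o + o . . . o o o +
      0   + o . . . . . . . . . . . . . o + o . . . . . o +
     -1   . . . o . o . o . o . o . o . . . . . o . o . . .
\end{verbatim}
\caption{A lens on $[0,16]$, touched by the tip ({\tt *}) of a loop, followed by the special lens $U$. Pegs are shown as {\tt o}, and the holes where lenses join as {\tt +}.}
\label{fig1}
\end{figure}

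We also need a special lens $U$ of width 8. Placed on $[0,8]$, it has the usual lower rail, and the upper rail
$$(1,1),\ (3,3),\ (5,3),\ (5,2),\ (5,1),\ (6,1),\ (7,1).$$
A peg at $(0,0)$ can capture this rail without stopping:
$$(0,0)\to(2,2)\to(4,4)\to(6,2)\to(4,2)\to(6,0)\to(6,2)\to(8,0).$$
It can instead stop on first reaching $(6,2)$, after which we play
$$(6,1)\to(4,1)\to(6,3)\to(6,1)\to(8,1).$$
This \textbf{conversion} costs an extra move and sends out a peg of category $B$. The special lens $L$ is the image of $U$ under $y\mapsto1-y$. A peg of category $B$ can capture its lower rail without stopping, or be converted to category $A$.

In each outline we replace every foot by the two diagonal edges joining its ends to the \textbf{tip} $(\ell,2)$, or $(\ell,-2)$ for a negative clause. We lay a wire with vertices in $A$ along the resulting curve, and call it a \textbf{loop}. A peg of category $A$ crossing a lens visits all its positive tips if it takes the upper rail, and all its negative tips if it takes the lower rail.

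A \textbf{block} consists of $L$ on $[-8,0]$, a lens on each $[X_{i-1},X_i]$, $U$ on $[W,W+8]$, and the loops. The position $P$ consists of $R$ blocks placed end to end, with two more pegs at $(-8,0)$ and $(-8,1)$ of the first block. If the last block ends in column $Z$, we put $f=(Z,-1)$.

{\it A solution for every $\varphi$.} Suppose there are pegs at heights 0 and 1 at the left end of a block. The one in $A$ takes the upper rails, goes around each positive loop on first meeting it, and is converted in $U$. The one in $B$ is converted in $L$. The resulting peg takes the lower rails and the negative loops. This leaves pegs at heights 0 and 1 at the right end of the block. After the last block we play $(Z,1)\to f$.

{\it Two moves when $\varphi$ is satisfiable.} In every block, the peg in $A$ takes the upper rails of $L$, $U$ and the true variables, and the lower rails of the false variables. It meets every loop and goes around it, and stops at $(Z,0)$. The peg in $B$ then takes all the remaining rails and continues from $(Z,1)$ to $f$.

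{\it The lower bound.} For each block other than the first and last, consider the window $-8\le x\le W+16$ in its coordinates. This covers the block and the lens $L$ of the next block. No hole is in more than two of these $R-2$ windows, so a solution with fewer than $(R-2)/4$ moves leaves one of them quiet. We show that $\varphi$ is then satisfiable.

The boundary columns $-8$ and $W+16$ hold no pegs. A peg moving in the odd columns cannot cross them, so every capture in the window is made by a peg of category $A$ or $B$. Call a maximal run of such captures within one move a \textbf{passage}. A passage starts and ends in a boundary column, so its first and last jumps capture two of the four pegs in columns $-7$ and $W+15$. Hence there are at most two passages. The peg $(W+6,1)$ needs a passage of category $A$, and the pegs $(-2,0)$ and $(W+14,0)$ need category $B$. So there is exactly one passage of each category.

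The $B$ passage visits columns $-2$ and $W+14$, and so crosses columns $1$ and $W+7$. These hold two pegs each, so the $A$ passage crosses each of them at most once. Since it visits column $W+6$, it crosses each exactly once. Thus the $A$ passage runs from one side of the window to the other.

Each arc of a loop from one tip to the next contains a clean corner, on the thickened bar. The interior vertices of the arc have no neighboring pegs except the two on the arc. By Lemma 2 all loop pegs are regular, so all loop edges belong to the $A$ passage. Let $T$ be the set of its other edges. Since we have removed only cycles, $T$ crosses every odd column in $0<x<W$ an odd number of times, and has even degree at every hole in this range.

It follows that $T$ captures exactly one of the two rail pegs in each of these odd columns. There are no rail pegs in the even columns between them, so the edges of $T$ over consecutive odd columns must share an end. An edge of $T$ over $(x,2)$ has both ends at height 2, while an edge over $(x,-1)$ has its ends at heights $0$ and $-2$. Hence $T$ keeps to one rail between columns $X_{i-1}+2$ and $X_i-2$. Set $z_i$ true if this is the upper rail, and false otherwise.

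The passage is connected and the loops are disjoint, so every loop shares a vertex with $T$. In $0<x<W$ the vertices of $T$ have $|y|\le2$, so this vertex is a tip. The corresponding literal is true, and every clause is satisfied. \hfill$\Box$

\subsection*{\normalsize 3.3 Three moves without diagonal jumps}

Without zigzags we need another way to make the first move visit every clause. As in Bosboom et al.\ \cite{Bosboom}, we put pegs in the way of the second move. A third move collects what the first leaves behind, and we must prevent it from being played too soon.

\medskip\noindent
{\bf Theorem 4} Given $\varphi$ and $R\ge3$, one can construct a position $P$, a hole $f$, and a solution of $P$ in 4-move solitaire finishing at $f$, such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, $P$ has a solution in three moves, without diagonal jumps, finishing at $f$.
\item If $\varphi$ is not satisfiable, $m_4(P)\ge m_6(P)\ge m_8(P)\ge(R-2)/4$.
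\end{enumerate}
The bounds on time and size are as in Theorem 3.

\medskip\noindent{\it Proof:} We first make a drawing, and then magnify it and lay wires along it. All coordinates below refer to the drawing.

{\it One block.} For $z_i$ take the rectangle $[X_{i-1},X_i]\times[0,2]$ if $i$ is odd, and $[X_{i-1},X_i]\times[-2,0]$ if $i$ is even. Add the rectangle $[\ell-4,\ell-2]\times[0,4]$ for each of its positive legs $\ell$, and $[\ell-4,\ell-2]\times[-4,0]$ for each negative leg. The boundary of the union consists of an upper and a lower rail, both running from $(X_{i-1},0)$ to $(X_i,0)$.

Let $G$ be the union of all rails and outlines. Rails meet each other only at the points $(X_i,0)$. They meet outlines only at the \textbf{contacts}, which are $(\ell-2,4)$ on an upper rail for a positive leg, and $(\ell-2,-4)$ on a lower rail for a negative leg. Each arc of an outline from one contact to the next contains a foot.

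Put $s=(0,0)$ and $t=(W,0)$, and let $H$ be the largest value of $|y|$ on $G$. We add three lines.
\begin{itemize}
\item Line $a$ runs from $(-6,0)$ to $s$, and from $t$ to $(W+6,0)$.
\item Line $c$ runs from $(-6,-H-2)$ through $(0,-H-2)$ to $s$, and from $t$ through $(W,-H-2)$ to $(W+6,-H-2)$.
\item Line $b$ runs through the points
\begin{gather*}
(-6,-H-1),\ (W+1,-H-1),\ (W+1,H+1),\ (1,H+1),\\
(1,H+3),\ (W+3,H+3),\ (W+3,-H-1),\ (W+6,-H-1).
\end{gather*}
For each positive leg $\ell$ it leaves the height $H+1$ to make the detour
$$(\ell+1,H+1),\ (\ell+1,3),\ (\ell-1,3),\ (\ell-1,H+1).$$
For each negative leg it makes the mirror image of this detour from the height $-H-1$.
\end{itemize}
Line $b$ is a simple path and meets no rail. It runs horizontally across the two vertical parts of $c$, at points we call \textbf{gates}. At all its other crossings it runs vertically, across $a$ or an outline. In particular it crosses every foot.

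{\it The position.} Place $R$ blocks end to end. After the last block, continue $a$ to $(W+8,0)$ and down to $(W+8,-H-1)$. Continue $b$ to $(W+9,-H-1)$ and down to $(W+9,-H-2)$. Continue $c$ to $(W+10,-H-2)$. Thus $a$ ends on $b$, and $b$ ends on $c$.

Magnify the drawing by 10, and then shift $b$ one hole to the right. Lay wires along it, with vertices in category $(1,0)$ for $b$ and in category $(0,0)$ for everything else. The last vertex of $a$ is the midpoint of an edge of $b$, and the last vertex of $b$ is the midpoint of an edge of $c$. We leave these two holes empty. Finally, put pegs $\alpha,\beta,\gamma$ on the first vertices of $a,b,c$ in the first block, and let $f$ be the last vertex of $c$.

At each crossing, a peg of the horizontal wire occupies a vertex of the vertical wire. So {\it the horizontal wire must be used first}. Apart from these holes and the three starting holes, all vertices are empty.

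{\it A solution for every $\varphi$.} Peg $\alpha$ follows $a$ and the upper rails to the end, going around all positive outlines. Then, for each block in turn, $\beta$ advances until it has just cleared the left gate, and $\gamma$ advances to $t$ along $c$ and the lower rails, going around all negative outlines. After the last block, $\beta$ runs to its end, capturing $\alpha$ on the way. Then $\gamma$ runs to $f$, capturing $\beta$.

{\it Three moves when $\varphi$ is satisfiable.} Peg $\alpha$ follows $a$, the upper rails of true variables and the lower rails of false ones, and goes around every outline. Now $\beta$ can run the whole length of $b$. This opens all gates, and $\gamma$ follows $c$ and the remaining rails to $f$.

{\it The lower bound.} As windows we take the strips occupied by the blocks other than the first and last. As before, a solution in 8-move solitaire with fewer than $(R-2)/4$ moves leaves one of them quiet, and we work in this block.

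A vertex neighbors only the pegs of its own edges, with one exception. At a crossing, the two nearest pegs of the vertical wire neighbor the two nearest vertices of the horizontal wire. So the first part of Lemma 2 carries regularity through a crossing along the vertical wire. Once the vertical wire is known to be regular there, it does so along the horizontal wire too. We apply the lemma three times, each time starting from clean corners.
\begin{enumerate}
\item Each vertical part of $c$ is regular and is captured within one move.
\item The part of $b$ with $-1\le x\le W+4$ is horizontal at no crossing except the gates. So it is regular and is captured within one move, which we call $M$.
\item Each arc of an outline from one contact to the next is regular and is captured within one move.
\end{enumerate}
The moves in 1 and 3 differ from $M$, as they are made in another category. Call an edge \textbf{early} if it is the edge of a jump in a move before $M$. Because $b$ crosses every foot, all edges of outlines are early. Because of the gates, the edges of $c$ at $s$ and $t$ are not.

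Every vertex of $G$ meets an even number of early edges, and these are edges of $G$ or $a$. A contact meets two outline edges, both early, so each rail is either entirely early or has no early edge. A move that uses an outline starts outside the window, so it enters $G$ by an early edge of $a$ at $s$ or $t$. Exactly one of the two rails at that vertex is therefore early. By parity at the points $(X_i,0)$, exactly one rail of every variable is early. Set $z_i$ true if it is the upper rail, and false otherwise.

For each outline, an early move must reach it along an edge not on the outline. This is an early rail edge at a contact, so the clause has a true literal. Thus $\varphi$ is satisfiable. \hfill$\Box$

\subsection*{\normalsize 3.4 Consequences for short solutions}

Let $k_4=k_6=3$ and $k_8=2$. In the next theorem the input is a finite board and a position on it.

\medskip\noindent
{\bf Theorem 5} Fix $q\in\{4,6,8\}$.
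\begin{enumerate}
\item For fixed $k$, deciding whether $m_q(P)\le k$ takes polynomial time if $k<k_q$, and is NP-complete if $k\ge k_q$.
\item For fixed $0<\varepsilon<1$, it is NP-hard to distinguish positions with $m_q(P)\le k_q$ from positions with $m_q(P)>3N^{1-\varepsilon}$.
\end{enumerate}
The hardness statements hold on the boards $Diamond(n)$, even when $P$ is supplied with a solution finishing at the center. They hold whether or not solutions are required to finish there.

\medskip\noindent{\it Proof:} The polynomial cases are in Section 2. The problem is in NP because a solution has $N-1$ jumps.

For hardness we use Theorem 3 if $q=8$ and Theorem 4 otherwise. We translate $f$ to the origin and choose $n$, of polynomial size, so that $Diamond(n)$ contains all holes used by the solutions described. The lower bounds were proved on the whole plane with a free finish, so they still hold.

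Taking $R=4k+3$ proves the first part. For the second, take $R=(25K)^{\lceil1/\varepsilon\rceil}$, which is polynomial in the size of $\varphi$. Then
$$3N^{1-\varepsilon}\le 3KR^{1-\varepsilon}\le 3R/25<(R-2)/4,$$
as required. \hfill$\Box$

\medskip
Any solution is within a factor $N$ of the shortest, so the exponent in the second part cannot be improved.

The A* searches of \cite{Bell} depend on an \emph{admissible heuristic}, a function $h$ with $h(P)\le m_q(P)$ for all $P$. Theorem 5 limits what such a function can see.

\medskip\noindent
{\bf Corollary 2} Suppose $\mathrm{P}\ne\mathrm{NP}$, and let $0<\varepsilon<1$. Let $h$ be an admissible heuristic for $q$-move solitaire on the boards $Diamond(n)$, computable in polynomial time. Then infinitely many solvable positions have $h(P)\le k_q$ and $m_q(P)>N^{1-\varepsilon}$.

\medskip\noindent{\it Proof:} Otherwise the test $h(P)\le k_q$, with a finite table of exceptions, would distinguish the two cases in the second part of Theorem 5. \hfill$\Box$

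\vskip 20pt
\section*{\normalsize 4. Conclusions}

Table~\ref{table1} collects our results. In the polynomial cases, parity determines every edge once the ends of the moves are known. With both diagonals available, two pegs can trade routes without changing where they start or stop, and this freedom is enough to encode satisfiability.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Game & $k=1$ & $k=2$ & each fixed $k\ge3$\\
\hline\hline
4-move & polynomial & polynomial & NP-complete\\
\hline
6-move & polynomial & polynomial & NP-complete\\
\hline
8-move & polynomial & NP-complete & NP-complete\\
\hline
\end{tabular}
\caption{Deciding whether a given position can be solved in at most $k$ moves.}
\label{table1}
\end{center}
\end{table}

Our hard positions can all be played to the center of a diamond board, so an unrestricted backward search from the center will meet them. We have not shown that they can be reached from a full board with the center vacant. It would be interesting to know whether the table is unchanged for positions that occur during the central game.

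\vskip 20pt
\end{document}
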